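# The empirical spectral measure with fixed $k$ characterises the domain of attraction of a bivariate copula

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a random sample of size $n$ from a bivariate distribution with continuous marginals. The rank-based estimator of the spectral measure is consistent if the copula lies in a max-domain of attraction and the number $k$ of extremes satisfies $k\to\infty$, $k/n\to0$. We prove a converse that holds even for fixed $k$: the estimator then converges in distribution if and only if the copula lies in a domain of attraction. One integer already suffices. Let $R_n$ be the rank, in the second coordinate, of the observation with the largest first coordinate. The copula lies in a domain of attraction if and only if $R_n$ converges in distribution in $\mathbb N\cup\{\infty\}$. The limit laws are exactly the mixtures of geometric laws, and an explicit formula recovers the spectral measure from the mixing law. Convergence of $\mathrm P\{R_n\le j\}$ for $j\in J$ is a sufficient condition for all copulas precisely when $\sum_{j\in J}1/j=\infty$. A version in any dimension is obtained for ranks computed in disjoint subsamples.

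*AMS subject classifications.* Primary 60G70, 62G32; secondary 62G30, 62E10, 60G55.

*Key words and phrases.* Concomitant, domain of attraction, Lehmer code, Müntz theorem, ranks, spectral measure.

## 1 Introduction

Inference on joint extremes rests on a domain of attraction condition, which involves a whole function of two variables. Rank-based estimators of tail dependence are shown to converge under this condition, with a number of extremes that grows with the sample. We ask what such an estimator retains if that number does not grow. It can no longer be consistent in general. Its distribution, however, turns out to determine both whether the condition holds and what the limit is. We first fix the setting.

Let $(\mathcal X_1,\mathcal Y_1),\dots,(\mathcal X_n,\mathcal Y_n)$ be i.i.d. with distribution function $F$, whose marginals $F_1,F_2$ are continuous throughout. Put $(X_h,Y_h)=(1-F_1(\mathcal X_h),1-F_2(\mathcal Y_h))$ and $\mathcal E=[0,\infty]^2\setminus\{(\infty,\infty)\}$. The copula of $F$ lies in a max-domain of attraction if and only if, for some Radon measure $\Lambda$,

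$$\Lambda_t:=t\,\mathrm P\{(tX_1,tY_1)\in\cdot\,\}\to\Lambda\quad\text{vaguely on }\mathcal E,\qquad t\to\infty. \tag{1}$$

In the coordinates $r=x\wedge y$, $\theta=\arctan(y/x)$, the limit factorises as $dr\,\Phi(d\theta)$. The spectral measure $\Phi$ satisfies

$$\int_{[0,\pi/2]}(1\wedge\tan\theta)\,\Phi(d\theta)=\int_{[0,\pi/2]}(1\wedge\cot\theta)\,\Phi(d\theta)=1. \tag{2}$$

Let $\mathcal S$ be the weakly compact set of measures satisfying (2). All of them occur in (1). The stable tail dependence function

$$\ell(x,y)=\Lambda\{(x',y'):x'\le x\text{ or }y'\le y\} \tag{3}$$

equals $\int\{x(1\wedge\tan\theta)\vee y(1\wedge\cot\theta)\}\Phi(d\theta)$. This puts $\mathcal S$ in bijection with the convex functions that are homogeneous of order one and satisfy $x\vee y\le\ell(x,y)\le x+y$. See Pickands (1981) and de Haan and Ferreira (2006, Chapter 6) for these facts.

Ranks are counted from the top. Let $\pi_n(i)$ be the $\mathcal Y$-rank of the observation with $\mathcal X$-rank $i$, and write $R_n=\pi_n(1)$. The estimator of Einmahl, de Haan and Piterbarg (2001) is

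$$\hat\Phi=\frac1k\sum_{i:\ i\wedge\pi_n(i)\le k}\delta_{\arctan(\pi_n(i)/i)}. \tag{4}$$

They prove that $\hat\Phi\to\Phi$ in probability under (1), if $k\to\infty$ and $k/n\to0$.

We show that, for any fixed $k$, condition (1) is equivalent to convergence in distribution of $\hat\Phi$. It is also equivalent to convergence of the mean measure $\mathrm E\hat\Phi$ on an arbitrarily small neighbourhood of $\pi/2$, and to convergence in distribution of $R_n$ in $\mathbb N\cup\{\infty\}$. We find all limit laws of $R_n$ and determine how much of its distribution function is needed. No density or second order condition is imposed.

The converse is more than an identifiability statement about $\Phi$. If (1) is not assumed, the limit points of $\Lambda_t$ need not be homogeneous and so need not have a spectral measure. Moreover the law of a fixed rank depends nonlinearly on the limit point. We use all sample sizes of a given order to invert a Laplace transform, and then remove the nonlinearity by a comparison argument.

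Later work on $\hat\Phi$, such as Einmahl and Segers (2009) and Clémençon et al. (2023), takes (1) as an assumption. Ranks of concomitants were studied by David and Galambos (1974) and David, O'Connell and Yang (1977). The closest results concern the single probability $\mathrm P\{R_n=1\}$. Its limit under domain of attraction conditions is treated by Gnedin (1993), Ledford and Tawn (1998), Dombry, Ribatet and Stoev (2018) and Hashorva (2018). The link between a zero limit and asymptotic independence belongs to this literature. Apart from the boundary cases of independence and complete dependence, we know of no earlier derivation of (1) from the behaviour of a fixed number of ranks.

In one dimension, Mason (1982) characterised regular variation by consistency of Hill's estimator. Our Lemma 1 is a continuous form of the fact that a permutation is determined by its Lehmer code. Kenyon et al. (2020) use a related differential equation to describe a copula by its insertion measures.

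Section 2 states the results and proves the inversion formula. The remaining theorems are proved in Section 3. In Section 4 the inversion formula is applied to estimation.

## 2 Main Results

For $\Phi\in\mathcal S$ let $T=\tan\Theta\in(0,\infty]$, where $\Theta$ has law $(1\wedge\tan\theta)\Phi(d\theta)$. By (2), $\mathrm E(1/T)\le1$. On $\{x<\infty\}$ the measure $\Lambda$ is the image of $dx\,\mathrm P\{T\in dt\}$ under $(x,t)\mapsto(x,xt)$. Hence

$$\ell(x,y)=y+\mathrm E(x-y/T)_+. \tag{5}$$

Put $L(t)=\ell(1,t)$, $L(\infty)=\infty$, and define

$$U=1/L(T),\qquad \mu=\text{the law of }U,\qquad M(u)=\mu([0,u]).$$

The function $L$ is convex and non-decreasing, with $L(0)=1$. It is therefore strictly increasing on $[t_0,\infty]$, where $t_0=\max\{t:L(t)=1\}$. We write $L^{-1}$ for its inverse there. From (5),

$$\mathrm E\{1\wedge(t_0/T)\}=t_0\ge\mathrm E(t_0/T).$$

So $T\ge t_0$ a.s., that is,

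$$T=L^{-1}(1/U)\quad\text{a.s.} \tag{6}$$

For $0\le x<1$ let $q(x)$ be the unique solution of $\ell(x,q(x))=1$. By homogeneity this level curve determines $\ell$, and hence $\Phi$.

**Theorem 1** *The map $\Phi\mapsto\mu$ is a homeomorphism from $\mathcal S$ onto the set of all probability measures on $[0,1]$. Its inverse is given by*

$$q(x)=\exp\left\{-\int_0^x\frac{M(u)}{1-uM(u)}\,du\right\},\qquad 0\le x<1. \tag{7}$$

**Proof.** The function $q$ is concave, $1-x\le q(x)\le1$, and $q(x)/x=L^{-1}(1/x)$ is strictly decreasing on $(0,1)$. Also $M(x)=\mathrm P\{T\ge q(x)/x\}$. For all but countably many $x$, the number $q(x)/x$ is not an atom of $T$. For these $x$, (5) shows that $\ell$ is differentiable at $(x,q(x))$ with $\partial_1\ell=M(x)$. Euler's identity gives $q(x)\,\partial_2\ell=1-xM(x)$. Thus $(\log q)'(x)=-M(x)/(1-xM(x))$ a.e. This proves (7), and with it injectivity.

Now take any probability measure $\mu$ on $[0,1]$ and define $q$ by (7). Then $q$ is non-increasing and $1-x\le q(x)\le1$. For $a<b<1$, replacing $M(u)$ by $M(b)$ on $[a,b]$ gives

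$$\frac{q(b)}{q(a)}\ge\frac{1-bM(b)}{1-aM(b)},$$

and hence

$$\frac{q(b)M(b)}{1-bM(b)}\ge\frac{q(a)M(b)}{1-aM(b)}\ge\frac{q(a)M(a)}{1-aM(a)}.$$

So $-q'$ has a non-decreasing version and $q$ is concave. The gauge function of the closed region under $q$ is convex, homogeneous and lies between $x\vee y$ and $x+y$. It therefore belongs to some $\Phi\in\mathcal S$, with level curve $q$. Since (7) determines $M$ a.e. from $q$, this $\Phi$ is mapped to $\mu$.

Finally, if $\mu_n\to\mu$, then $q_n\to q$ on $[0,1)$ by dominated convergence. The functions $\ell_n$ are equi-Lipschitz, so every limit point of $\Phi_n$ has level curve $q$. Hence the inverse map is a continuous bijection between compact metric spaces. □

Thus $\mu$ parametrises the bivariate extreme value dependence structures with no constraint such as (2). Its mean is the extremal concurrence probability of Dombry, Ribatet and Stoev (2018).

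We come to the main theorem. Finite measures on $[0,\pi/2]$ carry the weak topology.

**Theorem 2** *Let $k=k(n)$ be positive integers with $k/n\to0$ and $k(n+1)/k(n)\to1$. In particular, $k$ may be constant. The following are equivalent.*

*(i) Condition (1) holds.*

*(ii) $\hat\Phi$ converges in distribution.*

*(iii) $\mathrm E\hat\Phi$ converges.*

*(iv) $\mathrm P\{R_n\le j\}$ converges for every $j\in\mathbb N$.*

*If $k$ is constant, they are also equivalent to:*

*(v) For some $\theta_0<\pi/2$, $\mathrm E\int g\,d\hat\Phi$ converges for all continuous $g$ vanishing on $[0,\theta_0]$.*

*When these statements hold,*

$$\lim_{n\to\infty}\mathrm P\{R_n>j\}=\int_{[0,1]}(1-u)^j\,\mu(du),\qquad j\in\mathbb N. \tag{8}$$

By Theorem 1, the limit laws of $R_n$ are exactly the mixtures of geometric laws, where $u=0$ stands for the point mass at $\infty$. Each of them belongs to exactly one spectral measure.

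For example, the logistic model $\ell(x,y)=(x^\beta+y^\beta)^{1/\beta}$, $\beta>1$, has $M(u)=u^{\beta-1}$. A copula is therefore attracted to it if and only if $R_n$ has the Yule–Simon limit law $(\beta-1)B(j,\beta)$, $j\in\mathbb N$, where $B$ is the beta function.

The next result says how much of (iv) is needed.

**Theorem 3** *1. Let $J\subset\mathbb N$. If $\sum_{j\in J}1/j=\infty$, then convergence of $\mathrm P\{R_n\le j\}$ for all $j\in J$ implies (1). If the sum is finite, there is an $F$ for which these probabilities converge and (1) fails.*

*2. Let $\Phi\in\mathcal S$ correspond to $\mu$. Suppose $\Phi$ is concentrated on $0$, $\pi/2$ and $m\ge0$ further points. Then the relations (8) for $j=1,\dots,2m+1$ imply (1), with this $\Phi$. If instead $\Phi$ has infinite support, then for every finite $J$ there is an $F$ that satisfies (8) for $j\in J$ and violates (1).*

So the primes suffice in part 1 and the squares do not. To illustrate part 2, let $0<p\le1$. The three relations $\mathrm P\{R_n>j\}\to(1-p)^j$, $j=1,2,3$, force (1) with $\ell(x,y)=y\vee(x+(1-p)y)$.

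Lastly, consider a sample in dimension $d\ge2$ with continuous marginals. Condition (1) now refers to $[0,\infty]^d\setminus\{(\infty,\dots,\infty)\}$. For $a<b$, take the observation that is largest in coordinate $a$. Let $N_n^{ab}$ count the observations with index $h\equiv b\pmod d$ that exceed it in coordinate $b$.

**Theorem 4** *In dimension $d$, condition (1) holds if and only if, for each $a<d$, the vector $(N_n^{ab})_{b>a}$ converges in distribution in $\{0,1,\dots,\infty\}^{d-a}$.*

The disjoint subsamples make the limiting counts conditionally independent. For $d\ge3$ we do not know whether the ordinary ranks of these observations would do.

## 3 Proofs of Theorems 2–4

### A. Limits along subsequences

Let $\mathcal M$ be the set of measures $\Lambda$ on $\mathcal E$ with $\Lambda\{x\le a\}=\Lambda\{y\le a\}=a$ for all $0\le a<\infty$. They need not be homogeneous. The family $(\Lambda_t)$ is vaguely relatively compact, and its limit points as $t\to\infty$ lie in $\mathcal M$. So (1) says that there is only one limit point.

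For $\Lambda\in\mathcal M$ define $\ell$ by (3), with $\ell(x,\infty)=\infty$. On $[0,\infty)^2$ this function is non-decreasing and Lipschitz, and it determines $\Lambda$.

Under $\mathrm P_c$, $c>0$, let $\Pi$ be a Poisson process with mean measure $c\Lambda$. Almost surely the finite values of each coordinate are distinct and form a sequence increasing to infinity. We rank them in increasing order and give an infinite coordinate the rank $\infty$. Let $\pi(i)$ be the $y$-rank of the point with $x$-rank $i\in\mathbb N$. For fixed $k$ put

$$\Xi=\frac1k\sum\delta_{\arctan(j/i)},$$

where the sum is over the points whose ranks $(i,j)$ satisfy $i\wedge j\le k$.

Suppose $t_l\to\infty$, $\Lambda_{t_l}\to\Lambda$ and $n_l/t_l\to c$. Then $\sum_{h\le n_l}\delta_{t_l(X_h,Y_h)}$ converges in distribution to $\Pi$ (Resnick (1987), Proposition 3.21). Pass to versions that converge a.s. The points in a compact set $\{x\wedge y\le a\}$, whose boundary $\Pi$ avoids, then converge one by one. So a coordinate with a finite limit eventually has the rank of its limit. A coordinate tending to infinity has a rank tending to infinity. Since $\hat\Phi$ has mass at most 2, we obtain along $n_l$, for fixed $k$,

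$$R_n\xrightarrow{d}\pi(1),\qquad\hat\Phi\xrightarrow{d}\Xi,\qquad\mathrm E\hat\Phi\to\mathrm E_c\Xi. \tag{9}$$

We may take $n_l=\lfloor ct_l\rfloor$ for any $c$. Consequently, *if a quantity in (9) converges along all $n$, then all limit points $\Lambda$ give the same value to its Poisson counterpart, for every $c>0$.*

Write $v=\ell(x,y)$. For finite $x,y$, the regions

$$\{x'<x,\ y'<y\},\qquad\{x'<x,\ y'>y\},\qquad\{x'>x,\ y'<y\}$$

have $\Lambda$-measure $x+y-v$, $v-y$ and $v-x$. Let $\mathrm{Po}(s)$ denote a Poisson variable with mean $s$, and $\mathrm{Po}(\infty)=\infty$. The Mecke formula (Last and Penrose (2018), Theorem 4.1) gives

$$\mathrm P_c\{\pi(1)>j\}=\int_{x<\infty}ce^{-cx}\,\mathrm P\{\mathrm{Po}(c(v-x))\ge j\}\,d\Lambda. \tag{10}$$

For $i\le j<\infty$ it also shows that $p_{ij}(c):=\mathrm P_c\{\pi(i)=j\}$ equals

$$\sum_{h=0}^{i-1}\frac{c^{\,i+j-1-h}}{h!\,(i-1-h)!\,(j-1-h)!}\int_{v<\infty}e^{-cv}(x+y-v)^h(v-y)^{i-1-h}(v-x)^{j-1-h}\,d\Lambda. \tag{11}$$

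### B. Uniqueness in $\mathcal M$

Let $\nu$ be the image of $\Lambda$, restricted to $\{x<\infty\}$, under $(x,y)\mapsto(x,v)$. Its first marginal is Lebesgue measure. So $\nu=dx\,\nu_x(dv)$, where $\nu_x$ is a probability measure on $[x,\infty]$. Objects belonging to a second measure $\tilde\Lambda\in\mathcal M$ carry a tilde.

The map defining $\nu$ depends on $\Lambda$ and need not be one-to-one. Nevertheless nothing is lost.

**Lemma 1** *The measure $\nu$ determines $\Lambda\in\mathcal M$.*

**Proof.** Fix $y_0<\infty$ and put $z(x)=\ell(x,y_0)$. Then $z(0)=y_0$ and $z(b)-z(a)=\Lambda\{a<x\le b,\ y>y_0\}$. By monotonicity, $v>z(x)$ implies $y>y_0$, which in turn implies $v\ge z(x)$. Hence

$$\nu\{a<x\le b,\ v>z(x)\}\le z(b)-z(a)\le\nu\{a<x\le b,\ v\ge z(x)\}. \tag{12}$$

Suppose $\tilde\nu=\nu$ and $z(b)>\tilde z(b)$ for some $b$. Let $a$ be the last point of $[0,b]$ at which $z=\tilde z$. Then $z>\tilde z$ on $(a,b]$, and (12) yields

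$$z(b)-z(a)\le\nu\{a<x\le b,\ v\ge z(x)\}\le\nu\{a<x\le b,\ v>\tilde z(x)\}\le\tilde z(b)-\tilde z(a).$$

This is a contradiction. By symmetry $z=\tilde z$, so $\ell=\tilde\ell$. □

We use Müntz's theorem in the following form (Borwein and Erdélyi (1995), Section 4.2). For $J\subset\mathbb N$, the condition $\sum_{j\in J}1/j=\infty$ is equivalent to completeness of $\{s^{j-1}:j\in J\}$ in $L^2[0,1]$. It is also equivalent to completeness of $\{1\}\cup\{s^j:j\in J\}$ in $C[0,1]$.

**Lemma 2** *If $\sum_{j\in J}1/j=\infty$, then the numbers $\mathrm P_c\{\pi(1)>j\}$, $c>0$, $j\in J$, determine $\Lambda\in\mathcal M$.*

**Proof.** Put $H(x,w)=\nu_x((w,\infty])$. Writing the Poisson tail in (10) as a gamma integral, we find

$$\begin{aligned}\mathrm P_c\{\pi(1)>j\}&=\frac{c^{j+1}}{(j-1)!}\int_0^\infty\!\!\int_0^\infty e^{-c(x+s)}s^{j-1}H(x,x+s)\,ds\,dx\\&=\frac{c^{j+1}}{(j-1)!}\int_0^\infty e^{-cw}w^j\left\{\int_0^1(1-u)^{j-1}H(uw,w)\,du\right\}dw.\end{aligned}$$

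By uniqueness of Laplace transforms, the expression in braces is determined for almost every $w$, simultaneously for all $j\in J$. Müntz's theorem then determines $H(x,w)$ for almost all $0<x<w$. This determines $\nu$, and Lemma 1 applies. □

For $k>1$ the estimator records only the ratios $j/i$, so different pairs of ranks are superposed. They can be separated.

**Lemma 3** *Fix $k\in\mathbb N$ and $\theta_0<\pi/2$. The restrictions of $\mathrm E_c\Xi$ to $(\theta_0,\pi/2]$, $c>0$, determine $\Lambda\in\mathcal M$.*

**Proof.** Let $\Lambda$ and $\tilde\Lambda$ give the same restrictions. We may assume $\theta_0\ge\pi/4$.

*Step 1.* Fix $i$. We claim that if $p_{ij}\equiv\tilde p_{ij}$ for all $j$ in an infinite arithmetic progression, then this holds for all $j>i$. For $a>0$ and $\operatorname{Re}\zeta>i$ set

$$f(\zeta,a)=\sum_{h=0}^{i-1}\frac{(\zeta-1)\cdots(\zeta-h)}{(h!)^2\,(i-1-h)!}\int_{v\le a}(a-v)^h(x+y-v)^h(v-y)^{i-1-h}(v-x)^{\zeta-1-h}\,d\Lambda,$$

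an empty product being 1. Since $\int_v^\infty e^{-ca}(a-v)^h\,da=h!\,c^{-h-1}e^{-cv}$, formula (11) becomes

$$p_{ij}(c)=\frac{c^{\,i+j}}{(j-1)!}\int_0^\infty e^{-ca}f(j,a)\,da,\qquad j>i.$$

As $f(j,\cdot)$ is right-continuous, $p_{ij}\equiv\tilde p_{ij}$ if and only if $f(j,a)=\tilde f(j,a)$ for all $a$.

Now fix $a$. The set $\{v\le a\}$ has measure at most $a$, and on it the four bases in the integrand lie in $[0,a]$. Hence

$$a^{-\zeta}\zeta^{-i}\{f(\zeta,a)-\tilde f(\zeta,a)\}$$

is bounded and analytic for $\operatorname{Re}\zeta>i$. By the Blaschke condition, such a function vanishes identically if it vanishes on an infinite arithmetic progression of integers. The claim follows.

*Step 2.* We show by downward induction on $i=k,\dots,1$ that $p_{ij}\equiv\tilde p_{ij}$ for all $j>i$. Let $j\equiv1\pmod i$ and $j>i\tan\theta_0$. Since $i$ and $j$ are coprime,

$$k\,\mathrm E_c\Xi(\{\arctan(j/i)\})=\sum_{1\le m\le k/i}p_{mi,mj}(c).$$

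The terms with $m\ge2$, if there are any, agree for $\Lambda$ and $\tilde\Lambda$ by the induction hypothesis. So $p_{ij}\equiv\tilde p_{ij}$ for these $j$, and Step 1 completes the induction. In particular $p_{1j}\equiv\tilde p_{1j}$ for all $j\ge2$.

*Step 3.* By the Mecke formula,

$$\frac kc\,\mathrm E_c\Xi(\{\pi/2\})=\int_0^\infty\mathrm P\{\mathrm{Po}(cx)<k\}\,\nu_x(\{\infty\})\,dx.$$

The derivative with respect to $c$ is

$$-\frac{c^{k-1}}{(k-1)!}\int_0^\infty e^{-cx}x^k\,\nu_x(\{\infty\})\,dx.$$

Hence $\nu_x(\{\infty\})=\tilde\nu_x(\{\infty\})$ a.e., and the two measures give the same value to

$$\mathrm P_c\{\pi(1)=\infty\}=\int_0^\infty ce^{-cx}\nu_x(\{\infty\})\,dx.$$

Together with Step 2, this shows that they give the same $\mathrm P_c\{\pi(1)>j\}$ for all $j\ge1$. Now use Lemma 2. □

### C. Proof of Theorem 2

**C.1.** Under (1), relations (9) and (10) give

$$\lim_{n\to\infty}\mathrm P\{R_n>j\}=\mathrm E\int_0^\infty e^{-x}\,\mathrm P\{\mathrm{Po}(x(L(T)-1))\ge j\mid T\}\,dx=\mathrm E(1-U)^j.$$

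This is (8), and it contains (iv). Conversely, under (iv) all limit points of $\Lambda_t$ coincide, by part A and Lemma 2. So (i) and (iv) are equivalent. Since $\hat\Phi$ has bounded mass, (ii) implies (iii).

**C.2.** Let $k$ be constant. Then (i) implies (ii) by (9), and clearly (iii) implies (v). By part A and Lemma 3, (v) implies (i).

**C.3.** A sequence of positive integers with $k(n+1)/k(n)\to1$ is either eventually constant or tends to infinity. It remains to treat $k\to\infty$, which is the easier case. Put

$$\hat\Lambda=\frac1k\sum_{i=1}^n\delta_{(i/k,\,\pi_n(i)/k)},$$

and define $\hat\ell$ from $\hat\Lambda$ as in (3). Suppose that $\Lambda_{n/k}\to\Lambda\in\mathcal M$ along some sequence of sample sizes tending to infinity. The variable

$$\ell^*(x,y)=\frac1k\#\{h:X_h\le kx/n\text{ or }Y_h\le ky/n\}$$

has mean tending to $\ell(x,y)$ and variance at most $(x+y)/k$. For large $n$,

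$$|\hat\ell(x,y)-\ell^*(x,y)|\le|\ell^*(x,0)-x|+|\ell^*(0,y)-y|+2/k.$$

So $\hat\ell\to\ell$ in probability, and by monotonicity this holds locally uniformly. The measure $\Lambda$ charges neither the origin nor $\{r=1\}$. Therefore, along the same sequence,

$$\hat\Lambda\xrightarrow{P}\Lambda,\qquad\hat\Phi\xrightarrow{P}\Lambda\{r\le1,\ \theta\in\cdot\,\}. \tag{13}$$

In particular (i) implies (ii), which is the known consistency theorem.

Now assume $\mathrm E\hat\Phi\to\Psi$. Let $\Lambda_{t_l}\to\Lambda$ and $a>0$. The numbers $n/k(n)$ tend to infinity and their successive ratios tend to 1. So we can choose $n_l\to\infty$ with $n_l/k(n_l)\sim t_l/a$. Along $n_l$ we have $\Lambda_{n/k}\to a^{-1}\Lambda(a\,\cdot)$, and (13) yields

$$\Lambda\{r\le a,\ \theta\in\cdot\,\}=a\Psi.$$

Thus every limit point equals $dr\,\Psi(d\theta)$, and (i) holds. □

### D. Proof of Theorem 3

**D.1.** The positive assertion of part 1 follows from part A and Lemma 2.

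For that of part 2, let $\Lambda=dr\,\Phi(d\theta)$ and let $\tilde\Lambda$ be any limit point of $\Lambda_t$. By assumption $p_{1j}\equiv\tilde p_{1j}$ for $j\le2m+1$. By (11),

$$p_{1j}(c)=\frac{c^j}{(j-1)!}\int_{v<\infty}e^{-cv}v^{j-1}(1-x/v)^{j-1}\,d\nu.$$

Uniqueness of Laplace transforms gives

$$\int_{v\in B}g(x/v)\,d\nu=\int_{v\in B}g(x/v)\,d\tilde\nu$$

for all bounded Borel sets $B\subset(0,\infty)$ and all polynomials $g$ of degree at most $2m$.

Under $\nu$, on $\{v<\infty\}$, the ratio $x/v$ lies in a set of $m$ points $u_1,\dots,u_m$. The choice $g(u)=\prod_i(u-u_i)^2$ shows that the same is true under $\tilde\nu$. Lagrange interpolation polynomials then show that $\nu=\tilde\nu$ on $\{v<\infty\}$. Both measures have Lebesgue first marginal, so $\nu=\tilde\nu$. Lemma 1 gives $\tilde\Lambda=\Lambda$.

**D.2.** For the two negative assertions we first find probability measures $\mu_0\ne\mu_1$ on $[0,1]$ with

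$$\int(1-u)^j\,d\mu_0=\int(1-u)^j\,d\mu_1,\qquad j\in J. \tag{14}$$

In part 1, Müntz's theorem provides a non-zero signed measure that annihilates $1$ and all $(1-u)^j$, $j\in J$. Normalise its positive and negative parts.

In part 2, $\mu$ has infinite support by (6). Choose $|J|+2$ disjoint sets of positive $\mu$-measure. Some non-zero linear combination $g$ of their indicators, with $|g|\le1$, is orthogonal in $L^2(\mu)$ to $1$ and to all $(1-u)^j$, $j\in J$. Take $\mu_0=\mu$ and $d\mu_1=(1+g)\,d\mu$.

Let $\Phi_s$ correspond to $(1-s)\mu_0+s\mu_1$, $0\le s\le1$, and let $\ell_s$ be its stable tail dependence function. By Theorem 1 this is a continuous, non-constant path in $\mathcal S$. We construct a distribution whose tail moves slowly back and forth along it.

Put $\sigma(r)=|\sin\log\log(1/r)|$. The measure given in polar coordinates by $1_{(0,1/2)}(r)\,dr\,\Phi_{\sigma(r)}(d\theta)$ has mass at most 1. Place the remaining mass at $(1,1)$, and let $(X',Y')\in(0,\infty]^2$ have the resulting law. For large $t$,

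$$t\,\mathrm P\{tX'\le x\text{ or }tY'\le y\}=\int_0^{x\vee y}\Phi_{\sigma(r/t)}\{\theta:x(1\wedge\tan\theta)\vee y(1\wedge\cot\theta)\ge r\}\,dr.$$

For each $r$ we have $\sigma(r/t)-\sigma(1/t)\to0$. Along a sequence $t\to\infty$ with $\sigma(1/t)\to s$, the integrand therefore converges for all but countably many $r$, and the integral tends to $\ell_s(x,y)$.

In particular, the marginal distribution functions $G_1,G_2$ of $(X',Y')$ satisfy $G_i(x)\sim x$ as $x\downarrow0$. Given $(X',Y')$, draw $X$ uniformly from $[G_1(X'-),G_1(X')]$, and draw $Y$ likewise. Then $X$ and $Y$ are uniform on $[0,1]$. For $0<\varepsilon<1$ and small $x$,

$$\{X'\le(1-\varepsilon)x\}\subset\{X\le x\}\subset\{X'\le(1+\varepsilon)x\},$$

and similarly for $Y$.

Let $F$ be the distribution function of $(1-X,1-Y)$. The limit points of its $\Lambda_t$ are exactly the measures $dr\,\Phi_s(d\theta)$, $0\le s\le1$. So (1) fails. On the other hand, by (9), the computation in C.1 and (14), every subsequential limit of $\mathrm P\{R_n>j\}$ equals $\int(1-u)^j\,d\mu_0$ when $j\in J$. □

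### E. Proof of Theorem 4

Let $\Lambda$ be a limit point in dimension $d$. Write $\ell_{ab}$ for the function (3) of its $(a,b)$-marginal, and put $s_b=\ell_{ab}(x_a,x_b)-x_a$. As in part A, the $d$ subsamples converge along $n_l\sim ct_l$ to independent Poisson processes with mean measure $c\Lambda/d$. The counts converge in distribution to their Poisson counterparts $N^{ab}$. This proves necessity.

For sufficiency, fix $a<d$. For $\alpha_b\in[0,1)$ the Mecke formula gives

$$\mathrm E_c\prod_{b>a}(1-\alpha_b)^{N^{ab}}=c\int_{x_a<\infty}\exp\Big\{-cx_a-\frac cd\sum_{b>a}\alpha_bs_b\Big\}\,d\Lambda,$$

where indices with $\alpha_b=0$ are omitted on both sides. By assumption the left side is the same for all limit points.

Take $\alpha_b>0$ exactly for $b$ in a set $B$. The right side then gives a Laplace transform on an open set. It determines the image of $\Lambda$ under $(x_a,(s_b)_{b\in B})$ on the set where these coordinates are finite. By inclusion and exclusion, all limit points have the same image under $(x_a,(s_b)_{b>a})$ on $\{x_a<\infty\}$.

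By Lemma 1, all limit points now have the same bivariate marginals. So every pair of coordinates satisfies (1), and (6) applies to it. With $L_{ab}=\ell_{ab}(1,\cdot)$ we get

$$x_b=x_a\,L_{ab}^{-1}(1+s_b/x_a)\qquad\Lambda\text{-a.e. on }\{x_a<\infty\}.$$

Hence all limit points have the same image under $(x_a,\dots,x_d)$ on $\{x_a<\infty\}$. For $a=d$ this is trivially true. Finally,

$$\Lambda\{x_a\le y_a\text{ for some }a\}=\sum_{a=1}^d\Lambda\{x_a\le y_a,\ x_b>y_b\text{ for all }b>a\},$$

so the limit point is unique. □

## 4 An application

We return to $d=2$. The estimator $\hat\Phi$ generally violates (2), and the level curves of $\hat\ell$, the estimator of Huang (1992), are not concave. Einmahl and Segers (2009) impose (2) by maximising an empirical likelihood. Theorem 1 gives a way to do so in closed form, since every estimate of $\mu$ corresponds to a genuine spectral measure.

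Let $D_i=\#\{h>i:\pi_n(h)<\pi_n(i)\}$ be the Lehmer code of the ranks. Put $U_i=i/(i+D_i)$ for $i\le k$. Let $\hat\mu$ be the empirical distribution of $U_1,\dots,U_k$, and let $\check\Phi$ be the element of $\mathcal S$ corresponding to $\hat\mu$. Write $U_{(1)}\le\dots\le U_{(k)}$ for the ordered values and set $U_{(k+1)}=1$. By (7), the level curve of $\check\Phi$ is the concave polygon

$$\check q(x)=\prod_{i=1}^k\frac{k-i\,(x\wedge U_{(i+1)})}{k-i\,(x\wedge U_{(i)})},\qquad0\le x<1.$$

**Corollary** *The estimator $\check\Phi$ satisfies (2) for every sample. If (1) holds, $k\to\infty$ and $k/n\to0$, then $\check\Phi\to\Phi$ in probability.*

**Proof.** The first statement is part of Theorem 1. We have $i+D_i=k\,\hat\ell(i/k,\pi_n(i)/k)$. So, for continuous $g$ on $[0,1]$,

$$\int g\,d\hat\mu=\int_{x\le1}g\big(x/\hat\ell(x,y)\big)\,d\hat\Lambda.$$

The points with $x\le\varepsilon$ have mass at most $\varepsilon$. At points with $y>1/\varepsilon$, both $x/\hat\ell$ and $x/\ell$ are at most $\varepsilon$. On the remaining set $\hat\ell\to\ell$ uniformly in probability, by C.3. Hence $\hat\ell$ may be replaced by $\ell$, and (13) gives

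$$\int g\,d\hat\mu\xrightarrow{P}\int_{x\le1}g\big(x/\ell(x,y)\big)\,d\Lambda=\mathrm Eg(U).$$

Thus $\hat\mu\to\mu$ in probability, and the continuity in Theorem 1 completes the proof. □
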